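# What Precision and Recall Guarantee in Crawling with Noisy Change-Indicating Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A web crawler can use signals such as sitemap pings to decide when to refresh a cached page. Busa-Fekete et al. (2025) found the optimal policy for signals of precision $p$ and recall $r$, assuming that pages change at Poisson times and that false signals form an independent Poisson process. We determine how much freshness the signals guarantee without the second assumption.

For one page at a fixed crawl rate and small $p$, the gain over ignoring the signals is of order $rp$ in their model. We show the following. (i) If false signals merely become rarer for a short time after each change, no policy gains more than $O(rp^2)$, although the precision, the recall and the law of the signal stream are unchanged. On this example their policy loses asymptotically at least as much as it is predicted to gain. (ii) A simple randomized policy gains $\Omega(rp^2)$ from every signal source that does not observe the crawler. For arbitrary sets of pages with precisions bounded away from one, we determine the best guarantee up to a constant factor. (iii) For one page whose source observes the crawler, we find the exact precision at or below which no gain can be guaranteed.

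## 1 Introduction

A search engine has limited bandwidth for keeping its copies of web pages up to date. When changes and requests are Poisson and nothing else is observed, the best schedule is periodic and can be computed efficiently [2, 6]. Many sites also emit *change-indicating signals* (CISs), which may allow a better schedule. Kolobov et al. [9] treated perfect signals. Busa-Fekete et al. [4] measured real signals, found them noisy, and derived the optimal policy for a model with missed changes and false signals. Their *threshold policy* crawls a page when a weighted sum of the elapsed time and the number of received signals reaches a threshold.

The signal measurements in [4] are of precision and recall. Their model assumes in addition that false signals form a Poisson process independent of the changes. In this paper we ask how far their result can be extended if only the measured quantities are trusted.

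Predictors described by precision and recall also appear in checkpointing, where Aupy et al. [1] optimize against one stochastic model of the predictions. Worst-case analysis over signal distributions has been used in other decision problems, for example in [5], and trade-offs between exploiting and distrusting advice are central to algorithms with predictions [10]. Ely [7] studies how a sender can steer a receiver's belief about a Poisson arrival. We know of no earlier bound on what precision and recall alone guarantee to a crawler.

Throughout, changes are Poisson and signals are not delayed. Our contributions are as follows.

1. In the model of [4], signals raise freshness by at most the importance-weighted average of $pr/2$, and the constant $1/2$ is sharp (Theorem 1).
2. We construct a source with the same precision, recall and signal law on which, for one page and small $p$, every policy gains only $O(rp^2)$ (Theorem 2). As $p\to0$, the threshold policy is worse on this source than ignoring the signals (Theorem 3).
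3. For sources that do not observe the crawler, we give a policy whose guarantee is optimal up to a constant factor on every instance with precisions bounded away from one (Theorem 4).
4. For one page and sources that observe the crawler, we determine exactly when a positive gain can be guaranteed (Theorem 5).

Section 2 describes the main example informally and Section 3 gives the model. Section 4 contains the impossibility results, Section 5 the matching policy, and Section 6 the exact threshold. Section 7 concludes, and all proofs are in Appendix A.

## 2 Change-Indicating Signals

For the sitemap signals in the dataset of [9], Busa-Fekete et al. report precision below $0.2$ and recall below $0.5$. In their model each signal multiplies the probability that the cached copy is fresh by $1-p$, so many weak signals add up to useful evidence.

Now suppose that a server emits fewer spurious pings just after a real update. A signal then carries two pieces of evidence. With probability $p$ the page has just changed. Otherwise the signal is false, and this suggests that the page did *not* change a moment ago.

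We tune these effects to cancel, except shortly after a crawl. There the second effect is absent, because changes before the crawl do not affect freshness. This early window yields the quadratic gain, and our policy uses no other signals.

## 3 Setup

**Crawling model.** There are $m$ pages. Page $i$ changes according to a Poisson process of rate $\Delta_i>0$ and receives a fraction $\tilde\mu_i>0$ of the requests. It is *fresh* if it has not changed since its last crawl. All pages are fresh at time $0$.

**CI signals.** A *source* generates a simple point process of signals for each page. A signal is *true* if it coincides with a change of its page, and *false* otherwise. Sources may be randomized, non-stationary and dependent on the past. They cannot see the future: changes after time $t$ are independent of everything up to time $t$. An *oblivious* source is independent of the crawler's random choices and unaffected by its actions. A *crawl-aware* source may react to past crawls.

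Let $A_i(T)$ and $B_i(T)$ be the expected numbers of true and false signals of page $i$ up to time $T$. For $p_i,r_i\in(0,1)$, the source has *quality* $(p_i,r_i)$ on page $i$ if

$$\liminf_{T\to\infty}\frac{A_i(T)}{A_i(T)+B_i(T)}\ge p_i,\qquad \liminf_{T\to\infty}\frac{A_i(T)}{\Delta_iT}\ge r_i .$$

Put $\gamma_i=r_i\Delta_i/p_i$. The *independent source* $\mathcal S_{\rm ind}$ of [4] signals each change independently with probability $r_i$. It adds false signals as an independent Poisson process of rate $\nu_i=(1-p_i)\gamma_i$, and different pages are independent.

**Policies.** A policy sees the signals and may randomize. We also let it learn the entire past of a page, including any hidden state of its source, whenever it crawls that page. A policy that uses only the signals, its own crawl times and its own randomness is *signal-only*. The policies of [4], with their parameters given, are signal-only, and so are ours.

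Let $C_i(T)$ be the expected number of crawls of page $i$ up to time $T$. The bandwidth constraint is $\limsup_T\sum_iC_i(T)/T\le R$. This covers both the threshold policies and the constant-rate (discrete) policies of [4].

**Objective.** Let $\Phi_i(T)$ be the expected time in $[0,T]$ during which page $i$ is fresh. The objective is

$$O(\pi,\mathcal S)=\liminf_{T\to\infty}\frac1T\sum_i\tilde\mu_i\Phi_i(T).$$

Without signals, it is optimal to crawl page $i$ every $x_i/\Delta_i$ time units, for suitable $x_i\in(0,\infty]$ [2, 6]. Write $v(x)=1-(1+x)e^{-x}$. The optimality conditions say that $\sum_i\Delta_i/x_i=R$ and that, for some $\Lambda>0$,

$$\frac{\tilde\mu_i}{\Delta_i}v(x_i)=\Lambda\ \text{ if }x_i<\infty,\qquad \frac{\tilde\mu_i}{\Delta_i}\le\Lambda\ \text{ if }x_i=\infty. \tag{1}$$

This baseline has value

$$O_0=\sum_i\tilde\mu_i\frac{1-e^{-x_i}}{x_i}=\Lambda R+\sum_i\tilde\mu_ie^{-x_i}. \tag{2}$$

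Define $\operatorname{gain}(\pi,\mathcal S)=O(\pi,\mathcal S)-O_0$. The *guaranteed gain* for a class of sources is $\sup_\pi\inf_{\mathcal S}\operatorname{gain}(\pi,\mathcal S)$. Here $\mathcal S$ ranges over the sources in the class that have the given quality, and $\pi$ over the policies that meet the bandwidth constraint for every source.

When discussing one page, we drop the subscript and choose the time unit so that $\Delta=1$. A one-page instance has $R=1/x$.

## 4 Limits of crawling policies

We first bound the gain in the model of [4].

**Theorem 1.** *On every instance, every policy satisfies*

$$\operatorname{gain}(\pi,\mathcal S_{\rm ind})\le\frac12\sum_i\tilde\mu_ip_ir_i .$$

*For one page with $r,x$ fixed and $p\to0$, the threshold policy gains $G+O(p^2)$, where $G=pre^{-x}/2$. Hence the constant $1/2$ cannot be lowered.*

Thus, in that model, signals with precision at most $0.2$ and recall at most $0.5$ add at most five percentage points of freshness.

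### 4.1 The debounced source

For one page, set

$$q=\frac{2p}{1+p},\qquad \kappa=\frac{1-p}{2p}.$$

The *debounced source* $\mathcal S_{\rm deb}$ has two hidden states, *loud* and *quiet*, and starts quiet with probability $q$.

- Each change is signalled independently with probability $r$.
- Each change, signalled or not, makes the state quiet. The quiet state turns loud at rate $\kappa$.
- False signals arrive at rate $\gamma$ in the loud state and at rate $\nu/2$ in the quiet state.

This source is oblivious. The rates are chosen so that the hidden state is independent of the past signals, a device borrowed from quasi-reversible queues [8].

**Lemma 1.** *The debounced source has precision exactly $p$ and recall exactly $r$. Its signals form a Poisson process of rate $\gamma$, as do those of the independent source.*

No test based on the signals alone can therefore distinguish the two sources. Their values to a crawler are nevertheless of different orders.

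**Theorem 2.** *For one page, every policy satisfies*

$$\operatorname{gain}(\pi,\mathcal S_{\rm deb})\le\frac{e^{-x}}{x}\,K,\qquad\text{where } K=\frac{rp^2(1+p)}{(1-p)^2}.$$

### 4.2 The cost of assuming independence

A signal-only policy behaves identically on the two sources. It must therefore pay on one for what it earns on the other.

**Theorem 3.** *Consider one page, fix $r$, $x$ and $\theta\in[0,1]$, and let $p\to0$. Uniformly over signal-only policies,*

$$\theta\operatorname{gain}(\pi,\mathcal S_{\rm ind})+(1-\theta)\operatorname{gain}(\pi,\mathcal S_{\rm deb})\le\theta^2G+o(p).$$

*In particular, the threshold policy has $\operatorname{gain}(\pi,\mathcal S_{\rm deb})\le-G+o(p)$.*

Retuning the policy does not remove the trade-off. Taking $\theta$ small shows that a signal-only policy with nonnegative gain on $\mathcal S_{\rm deb}$ keeps only a vanishing fraction of $G$ on $\mathcal S_{\rm ind}$.

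## 5 A robust policy

Our policy keeps every second crawl of the baseline on a fixed grid with a random offset. It moves the crawl between two grid points slightly earlier if a signal arrives just after the first of them.

> **Algorithm 1: Crawling with early signals**
>
> Run the following for each page with $x<\infty$, in time units with $\Delta=1$.
>
> 1. Set $d=\min\{p,x\}/3$ and draw $s$ uniformly from $[0,2x)$.
> 2. For $t=s,\ s+2x,\ s+4x,\dots$
>    - Crawl at time $t$.
>    - If a signal arrives in $(t,t+d]$, crawl at time $t+x-d$. Otherwise crawl at time $t+x$.

Each page uses exactly its baseline bandwidth, whatever the signals are, and the recall need not be known. Our main result is that this policy has the best possible guarantee up to a constant factor.

**Theorem 4.** *For any instance, let*

$$\Gamma=\sum_{i:\,x_i<\infty}\tilde\mu_i\,\frac{e^{-x_i}}{x_i}\;r_i\min\{p_i,x_i\}^2 .$$

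*(a) Algorithm 1 gains at least $\Gamma/54$ on every oblivious source with qualities $(p_i,r_i)$.*

*(b) If $p_i\le\bar p<1$ for all $i$, there is an oblivious source with these qualities on which every policy gains at most $c(\bar p)\,\Gamma$. The constant $c(\bar p)$ depends only on $\bar p$.*

The source in (b) is independent or debounced on each page. It differs from the model of [4] only in the timing of false signals. For one page with $x$ fixed and $p\to0$, Theorems 2 and 4 place the guaranteed gain between $1/54$ and $1+o(1)$ times $rp^2e^{-x}/x$.

## 6 Sources that observe the crawler

A web server sees when it is crawled, so it can stay silent during the early window. Doing so costs recall, and the resulting trade-off can be solved exactly.

**Theorem 5.** *For one page, the guaranteed gain for crawl-aware sources of quality $(p,r)$ is positive if and only if*

$$p>p^*(r,x):=\frac{rx}{\ln\dfrac{e^{x}-1}{e^{(1-r)x}-1}} .$$

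For example, $p^*(0.5,x)>0.2$ for all $x\ge0.31$. So signals of quality $(0.2,0.5)$ can be worthless whenever the baseline keeps the page fresh at most 85% of the time.

An oblivious source can simulate a deterministic policy and so compute its crawl times. Hence, for one page with $p\le p^*$, no deterministic policy guarantees a positive gain even on oblivious sources. Randomization is therefore necessary in Theorem 4(a).

## 7 Conclusions and future work

For one page at a fixed crawl rate and recall, low-precision signals give a gain of order $rp$ when false signals are independent and Poisson. The guaranteed gain is of order $rp^2$ for oblivious sources and zero for crawl-aware sources. The gain predicted in [4] thus depends on the joint timing of signals and changes, which precision and recall do not measure.

Our sources are worst-case constructions, and we make no claim about how often real sitemaps resemble them. The impossibility results cover constant-rate policies, but our positive results do not enforce a constant total crawl rate. Obtaining them under that constraint, and finding the sharp constant in Theorem 4, remain open.

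## A Proofs

We use three standard facts about point processes with bounded intensities [3].

- A process whose intensity in its own filtration is constant is Poisson.
- The posterior of a hidden finite-state chain, given the observed points, evolves by Bayes' rule.
- If the intensities under $P$ and $P_0$ are $\lambda$ and $\lambda_0$, both bounded away from zero, then up to a bounded stopping time $\tau$,

$$\mathbb E_P\ln\frac{dP}{dP_0}=\mathbb E_P\int_0^\tau\Big(\lambda\ln\frac{\lambda}{\lambda_0}-\lambda+\lambda_0\Big)dt, \tag{3}$$

with one such term for each type of observed event.

Fix a page, with $\Delta=1$. Its crawls divide $[0,T]$ into *cycles*, at most $C(T)+1$ of them in expectation. Within a cycle, we measure time from its start and condition on the full past at that moment. The cycle length $\tau$ is a bounded stopping time. Let $f_t$ be the probability of no change in $(0,t]$ given the observations up to $t$. Optional stopping for the compensated change process, stopped at the first change, gives

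$$\mathbb E[\text{fresh time in the cycle}]=\mathbb E\int_0^\tau f_t\,dt=\mathbb P(\text{a change in }(0,\tau])=1-\mathbb Ef_\tau. \tag{4}$$

In our impossibility results, different pages are independent. When bounding one page, we may therefore condition on all other pages and on the policy's randomness. Then $\tau$ is a stopping time of that page's signals in the cycle.

**Lemma 2.** *Suppose that for every policy, each page with $x_i<\infty$ satisfies, in its own time units,*

$$\Phi_i(T)\le(e^{-x_i}+g_i)T+v(x_i)C_i(T)+O(1). \tag{5}$$

*Then every policy gains at most $\sum_{i:\,x_i<\infty}\tilde\mu_ig_i$.*

*Proof.* For pages with $x_i=\infty$, (4) gives $\Phi_i(T)\le C_i(T)+1$, and we set $g_i=0$. Returning to common time units divides the coefficient of $C_i(T)$ by $\Delta_i$. By (1),

$$\sum_i\tilde\mu_i\Phi_i(T)\le T\sum_i\tilde\mu_i(e^{-x_i}+g_i)+\Lambda\sum_iC_i(T)+O(1).$$

Now apply the bandwidth constraint and (2). ∎

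### Proof of Theorem 1

On the independent source, $f_t=e^{-(1-r)t}(1-p)^{n_t}$, where $n_t$ counts the signals in the cycle. Let $h=e^{-x}$ and $U(f)=\int_0^f(1-h/y)^+dy$. The function $U$ is nonnegative and convex, with $U(1)=v(x)$ and $fU'(f)=(f-h)^+$. Since $\gamma p=r$, the expected rate of change of $U(f_t)$ is

$$-(1-r)fU'(f)+\gamma\big[U((1-p)f)-U(f)\big]=-(f-h)^++\gamma D(f),$$

where $D(f)=\int_{(1-p)f}^f\big(U'(f)-U'(y)\big)dy$.

We bound $D$ in two ways. For $y\le f$,

$$U'(f)-U'(y)=\min\{1,h/y\}-\min\{1,h/f\}\le1-y/f,$$

so $D(f)\le p^2/2$. The integrand also decreases in $y$, so

$$D(f)\le p\int_0^f\big(U'(f)-U'(y)\big)dy=ph\big(\ln(f/h)\big)^+\le phx .$$

Dynkin's formula and $f\le h+(f-h)^+$ now give $\mathbb E\int_0^\tau f_tdt\le(h+g)\mathbb E\tau+v(x)$, where

$$g=\min\{pr/2,\ rxe^{-x}\}. \tag{6}$$

Summing over cycles gives (5), and Lemma 2 proves the first claim.

The threshold policy crawls when $X_t=-\ln f_t$ reaches a level chosen so that $\mathbb E\tau=x$. The jumps of $X$ have size $b=-\ln(1-p)$, so $X_\tau$ lies in a fixed interval of length $b$. Wald's identity gives

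$$\mathbb EX_\tau=(1-r+\gamma b)x=(1+rp/2)x+O(p^2).$$

Expanding around this mean, $\mathbb Ee^{-X_\tau}=e^{-x}(1-rpx/2)+O(p^2)$. The cycles are i.i.d., so by (4) the objective is $(1-\mathbb Ee^{-X_\tau})/x=O_0+G+O(p^2)$. Letting $p\to0$ and then $x\to0$ shows that $1/2$ is sharp. ∎

### Proof of Lemma 1

Put $u=(1+p)/2$. Then $uq=p$, $1+\kappa=1/q$, and the false-signal rate in the quiet state is $\gamma(1-u)$. The stationary probability of the quiet state is $q$. So false signals have mean rate $\gamma(1-uq)=\nu$ and true signals have rate $r$, which gives the precision and recall.

Let $y_t=q-\mathbb P(\text{quiet at }t\mid\text{signals up to }t)$. The signal intensity given the past signals is

$$\lambda=r+\gamma\big(1-u(q-y)\big)=\gamma(1+uy). \tag{7}$$

The posterior probability $\ell=1-q+y$ of the loud state jumps to $\gamma\ell/\lambda$ at a signal. Between signals, $\dot\ell=-(1+\gamma)\ell+\kappa(1-\ell)+\lambda\ell$. In terms of $y$, these rules are

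$$y\mapsto y\,\frac{1-u(1-q)}{1+uy},\qquad \dot y=-\frac yq\big(1-r(1-q+y)\big). \tag{8}$$

Since $y_0=0$, we have $y_t=0$ for all $t$. Thus $\lambda\equiv\gamma$, and the signals are Poisson. ∎

### Proof of Theorem 2

Consider one cycle. Let $J$ and $J'$ indicate that the state is quiet at its start and at its end. Let $\eta$ be the first time at which the state is loud. Thus $\eta=0$ if $J=0$, and $\eta$ is exponential with rate $\kappa$ otherwise. We add $\eta$, when it occurs, to the observations that define $f_t$.

Let $P$ be the law of the observations, and $P_0$ their law when the changes are deleted. Bayes' rule gives $f_t=e^{-t}\,dP_0/dP$ on the observations up to $t$. Hence

$$\mathbb E[-\ln f_\tau]=\mathbb E\tau+I, \tag{9}$$

where $I$ is the relative entropy (3). The event at time $\eta$ has the same intensity under both laws and contributes nothing. For the signals, we use that the integrand in (3) is at most $(\lambda-\lambda_0)^2/(2\lambda_0)$ when $\lambda\ge\lambda_0$.

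*Before $\eta$.* Here $\lambda_0=\nu/2$ and $\lambda=\lambda_0+r$, so the integrand is at most $r^2/\nu=rp/(1-p)$.

*After $\eta$.* Here $\lambda_0=\gamma$, and $\lambda$ is given by (7) with $y_\eta=q$. By (8), $y$ stays in $[0,q]$. The hidden chain relaxes at rate $1/q$, so $\mathbb Ey_{\eta+t}=qe^{-t/q}$. The total contribution is at most

$$\frac{\gamma u^2}{2}\int_0^\infty q\cdot qe^{-t/q}dt=\frac{rpq}{2}.$$

After $\eta$, the posterior probability of the quiet state is at most $q$. Therefore

$$\mathbb EJ'\le\mathbb P(\tau<\eta)+q=J-\kappa\,\mathbb E\min\{\tau,\eta\}+q .$$

Combining these bounds,

$$I\le\frac{rpq}2+\frac{rp}{(1-p)\kappa}\,(q+J-\mathbb EJ')=K+\frac{2rp^2}{(1-p)^2}\,(J-\mathbb EJ').$$

For every $z>0$ we have $1-f\le v(z)-e^{-z}\ln f$, which is the inequality $e^a\ge1+a$ at $a=z+\ln f$. Apply this in (4), use (9), and sum over cycles. The terms $J-J'$ telescope, leaving

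$$\Phi(T)\le e^{-z}T+\big(v(z)+Ke^{-z}\big)C(T)+O(1). \tag{10}$$

Take $z=x+K$ and use $C(T)\le T/x+o(T)$. Then $O(\pi,\mathcal S_{\rm deb})\le(1-e^{-x-K})/x\le O_0+Ke^{-x}/x$. ∎

### Proof of Theorem 3

By Lemma 1, the signals and crawls of a signal-only policy have the same joint law on both sources. In this proof we condition only on the signals and the policy's randomness. At each crawl, the debounced source is then quiet with probability $q$.

The conditional freshness on $\mathcal S_{\rm ind}$ is $e^{-t}Z_t$. On $\mathcal S_{\rm deb}$, Bayes' rule gives $e^{-t}(1-q+qL_t)$. Here

$$Z_t=e^{rt}(1-p)^{n_t},\qquad L_t=\int_0^\infty\kappa e^{-\kappa s}\,e^{\gamma u(t\wedge s)}(1-u)^{n_{t\wedge s}}\,ds .$$

Both are martingales with mean one, and so is $M_t=\theta Z_t+(1-\theta)(1-q+qL_t)$.

*Moments.* For $t\le x+2$ and $k\le4$,

$$\mathbb EZ_t^k=\exp\big(t[kr+\gamma((1-p)^k-1)]\big)=1+\tbinom k2rpt+O(p^2).$$

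Thus $\mathbb E(Z_t-1)^2=rpt+O(p^2)$ and $\mathbb E(Z_t-1)^4=O(p^2)$. For $p\le1/5$, Minkowski's inequality gives

$$\|L_t\|_2\le\int_0^\infty\kappa e^{-\kappa s+\gamma u^2s/2}ds\le2 .$$

Since $q\le2p$, it follows that

$$\mathbb E(M_t-1)^2=\theta^2rpt+O(p^{3/2}). \tag{11}$$

Let $W=\sup_{t\le x+2}|M_t-1|$. Apply Doob's $L^4$ inequality to $Z-1$ and his $L^2$ inequality to $q(L-1)$. For every fixed $c>0$ this gives

$$\mathbb E(W-c)^+=O(p^2). \tag{12}$$

*One cycle.* Write $\tau=x+\delta$. By (4), the $\theta$-weighted average of the two expected fresh times is

$$1-\mathbb E[e^{-\tau}M_\tau]=v(x)+e^{-x}\mathbb E\tau+e^{-x}\,\mathbb EY,$$

where

$$Y=1-\delta-e^{-\delta}M_\tau+\big(M_{\tau\wedge(x+2)}-1\big).$$

The last bracket has mean zero by optional stopping. If $\delta>2$, then $Y\le W-1$. If $\delta\le2$, then

$$Y=-(e^{-\delta}-1+\delta)+(1-e^{-\delta})(M_\tau-1).$$

Fix $0<\varepsilon<\min\{1,x\}$. For $\delta\in[-x,2]$ with $|\delta|>\varepsilon$, we get $Y\le e^xW-c_\varepsilon$ for a constant $c_\varepsilon>0$. By (12), the event $|\delta|>\varepsilon$ therefore contributes at most $O(p^2)$ to $\mathbb EY$.

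For $|\delta|\le\varepsilon$, we have $e^{-\delta}-1+\delta=(1+O(\varepsilon))(1-e^{-\delta})^2/2$. Completing the square gives $Y\le(1+O(\varepsilon))(M_\tau-1)^2/2$. By Doob's inequality and (11),

$$\Big\|\sup_{|t-x|\le\varepsilon}|M_t-1|\Big\|_2\le\|M_{x-\varepsilon}-1\|_2+2\|M_{x+\varepsilon}-M_{x-\varepsilon}\|_2\le\theta\sqrt{rp}\,\big(\sqrt x+2\sqrt{2\varepsilon}\big)+o(\sqrt p).$$

Let $p\to0$ and then $\varepsilon\to0$. We obtain $\mathbb EY\le\theta^2rpx/2+o(p)$, uniformly in $\tau$. There are at most $T/x+o(T)$ cycles in expectation, and summing over them proves the inequality.

For the threshold policy, insert the gain $G+O(p^2)$ from Theorem 1. This gives $\operatorname{gain}(\pi,\mathcal S_{\rm deb})\le-\theta G+o(p)$ for every fixed $\theta<1$. Let $\theta\to1$. ∎

### Proof of Theorem 4

**(a)** Fix a page, condition on the offset $s$, and consider one block of length $2x$. Let $I$ indicate a signal in its initial window of length $d$. Let $Z=e^d\,\mathbf 1\{\text{no change in the window}\}$, so that $\mathbb EZ=1$.

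The block's two cycles have lengths $x-dI$ and $x+dI$. We have $x-d\ge d$, and changes after the window are independent of $(I,Z)$. By (4), the block has expected fresh time $2-e^{-x}\,\mathbb E[Ze^{dI}+e^{-dI}]$. Its excess over the baseline value $2-2e^{-x}$ is

$$e^{-x}(1-e^{-d})\Big[\mathbb P(I=1,\ Z=0)-(e^{2d}-1)\,\mathbb P(I=1,\ Z>0)\Big]. \tag{13}$$

Let $n_{\rm t}$ and $n_{\rm f}$ count the true and false signals in the window. The second probability in (13) is at most $\mathbb En_{\rm f}$. After the first true signal, the window contains at most $d$ further changes in expectation. So the first probability is at least $\mathbb P(n_{\rm t}\ge1)\ge\mathbb En_{\rm t}/(1+d)$.

Sum over the blocks contained in $[0,T]$ and average over $s$. Each time in $[2x,T-2x]$ lies in one of their windows with probability $d/(2x)$, and no time does so with larger probability. Since $s$ is independent of the source, the total excess is at least

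$$e^{-x}(1-e^{-d})\,\frac d{2x}\Big[\frac{A(T)}{1+d}-(e^{2d}-1)B(T)\Big]-O(1).$$

The quality assumption gives $B(T)\le\frac{1-p}pA(T)+o(T)$ and $A(T)\ge rT-o(T)$. Using $p\ge3d$ and $e^{2d}-1\le2d/(1-d)$,

$$\frac1{1+d}-(e^{2d}-1)\frac{1-p}p\ \ge\ 1-d-\frac23\cdot\frac{1-3d}{1-d}\ \ge\ 1-d-\frac23(1-2d)=\frac{1+d}3 .$$

Finally, $(1-e^{-d})(1+d)\ge d$. So the page gains at least

$$\frac{rd^2e^{-x}}{6x}=\frac{r\min\{p,x\}^2e^{-x}}{54x}.$$

Summing with weights $\tilde\mu_i$ proves (a).

**(b)** We choose the sources of different pages independently and verify (5). Pages with $x=\infty$ get the independent source. For any other page, let $k=p^2(1+p)/(1-p)^2$, so that $K=rk$.

Suppose first that $8k\le\min\{x,x^2\}$. Use the debounced source and put $z=x+\ln(1-2K/x)$. Since $2K/x\le\min\{1,x\}/4$, we have $z\ge x/2$. Hence

$$v(x)-v(z)=\int_z^xte^{-t}dt\ge z(e^{-z}-e^{-x})=ze^{-z}\,\frac{2K}x\ge Ke^{-z}.$$

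Thus (10) implies (5) with $g=e^{-z}-e^{-x}\le3rk\,e^{-x}/x$. In this case $3k\le x^2$ as well.

Otherwise $x^2\le\max\{8k,64k^2\}$. Use the independent source, for which (6) gives $g\le rx^2\,e^{-x}/x$.

In both cases,

$$g\le\frac{e^{-x}}x\,r\min\{x^2,\ 8k+64k^2\}\le\frac{272}{(1-\bar p)^4}\cdot\frac{e^{-x}}x\,r\min\{p,x\}^2 .$$

Lemma 2 completes the proof. ∎

### Proof of Theorem 5

Put

$$t_0=(1-r)x,\qquad w(t)=\frac1{e^t-1},\qquad \omega=\frac1{rx}\int_{t_0}^xw(t)\,dt=\frac1{p^*}-1 .$$

**The case $p\le p^*$.** Let $a$ denote the *age*, that is, the time since the last crawl. The source is silent while $a\le t_0$. When $a>t_0$ it signals every change. At such ages it also emits false signals at rate $\rho(a)=1/(1-e^{-a})$, but only while the page is fresh.

For $a\le t_0$ the conditional freshness is $f=e^{-a}$. For $a>t_0$ the signal intensity is $1+f\rho$. Bayes' rule gives $\dot f=-\rho f(1-f)$ between signals, and $f\mapsto f\rho/(1+f\rho)$ at a signal. The function $f=e^{-a}$ solves this equation and is fixed by this map. So $f=e^{-a}$ always, whatever signals arrive.

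Fix a policy, and let $\varphi$ be the density of the age at a uniformly random time in $[0,T]$. Each cycle passes each age at most once, so $\varphi\le(C(T)+1)/T\le1/x+o(1)$. As $e^{-a}$ is decreasing and $\int\varphi=1$,

$$\frac{\Phi(T)}T=\int_0^\infty e^{-a}\varphi(a)\,da\le\frac{1-e^{-x}}x+o(1).$$

So the policy gains nothing.

It remains to check the quality of the source. First, $A(T)/T=\int_{t_0}^\infty\varphi\ge r-o(1)$. Second, $e^{-a}\rho(a)=w(a)$ gives $B(T)/T=\int_{t_0}^\infty w\varphi$. Since $w$ is decreasing and $\omega\ge w(x)$,

$$\begin{aligned}\frac{B(T)-\omega A(T)}T&=\int_{t_0}^\infty\big(w(a)-w(x)\big)\varphi(a)\,da-\big(\omega-w(x)\big)\frac{A(T)}T\\&\le\frac1x\int_{t_0}^x\big(w(a)-w(x)\big)da-\big(\omega-w(x)\big)r+o(1)=o(1).\end{aligned}$$

The precision is therefore at least $1/(1+\omega)=p^*\ge p$.

**The case $p>p^*$.** Let $w_0=w(t_0)$ and $\bar w(t)=w(\max\{t,t_0\})$. The policy has a large parameter $H$ and small parameters $\beta,\varepsilon>0$, with $\varepsilon H<\min\{1,x\}$. Below, $c$ denotes constants that depend only on $p,r,x$.

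*The policy.* Divide time into cells $(jx,(j+1)x]$. Within a cell, define the score

$$S_t=\min\Big\{H,\sum_{\text{signals at offsets }s\le t}\bar w(s)\Big\}.$$

Put $\ell=x-\varepsilon H$ and $S=S_\ell$. Call a cell *regular* unless it directly follows a test cell. At offset $\ell$ of a regular cell, toss a new coin that makes it a *test cell* with probability $\beta$. Crawl at offset $x-\varepsilon S$ in a test cell, and at offset $x$ in every other cell. There is one crawl per cell, so the bandwidth constraint holds.

*The gain from a test.* Let $Z_t=e^t\,\mathbf 1\{\text{no change in the cell up to offset }t\}$. This is a martingale with mean one for every source. Condition on the past at the start of a regular cell. As in the proof of Theorem 4(a), a test changes the expected fresh time of the two affected cycles by

$$e^{-x}\,\mathbb E\big[2-Z_\ell e^{\varepsilon S}-e^{-\varepsilon S}\big]\ge e^{-x}\big(\varepsilon\,\mathbb E[(1-Z_\ell)S]-2\varepsilon^2H^2\big). \tag{14}$$

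Here we used $e^y\le1+y+y^2$ for $|y|\le1$, and the independence of the coin from $(Z_\ell,S)$.

Optional stopping at the signal times gives

$$\mathbb E[(1-Z_\ell)S]=\mathbb E\sum_{t\le\ell}(1-Z_t)(S_t-S_{t-}).$$

Let $N$, $n_{\rm t}$ and $n_{\rm f}$ count the changes, true signals and false signals in the whole cell. A false signal contributes at least $-(e^t-1)\bar w(t)\ge-1$ to the sum. At a true signal $Z_t=0$, so it contributes $\bar w(t)$ unless the cap $H$ interferes. The total loss from the cap is at most

$$w_0N\,\mathbf 1\{w_0(N+n_{\rm f})>H\}\le w_0N\sqrt{\frac{w_0(N+n_{\rm f})}H}\le\frac{c\,(N^2+N+n_{\rm f})}{\sqrt H}.$$

The true signals up to offset $\ell$ are the changes in the cell, except the missed ones and those after $\ell$. Their expected total weight is therefore at least

$$\int_0^x\bar w(t)\,dt-w_0(x-\mathbb En_{\rm t})-w_0\varepsilon H .$$

Since $\int_0^x\bar w=w_0(1-r)x+rx\omega$, we obtain

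$$\mathbb E[(1-Z_\ell)S]\ge\mathbb EV-c\,\varepsilon H-\frac{c\,(1+\mathbb En_{\rm f})}{\sqrt H},\qquad V:=w_0(n_{\rm t}-rx)+rx\omega-n_{\rm f}. \tag{15}$$

*Averaging over cells.* Take the first $n$ cells and $T=nx$. Since $w_0\ge\omega$, the quality assumption shows that the expected sum of $V$ over all these cells is

$$w_0\big(A(T)-rT\big)+\omega rT-B(T)\ge\omega A(T)-B(T)-o(T)\ge\zeta n-o(n),$$

where $\zeta=rx(1/p^*-1/p)>0$.

Whether a cell is regular is determined at its start, and it fails to be regular with probability at most $\beta$. Given the past, $\mathbb EV\le c$ in every cell. So discarding the irregular cells lowers the expected sum by at most $c\beta n$. Also $B(T)\le cn+o(n)$. By (15), the expected sum of $(1-Z_\ell)S$ over the regular cells is at least

$$\big(\zeta-c(\beta+\varepsilon H+H^{-1/2})\big)n-o(n).$$

Choose $H$, then $\beta$, then $\varepsilon$, so that the bracket is at least $\zeta/2$ and $2\varepsilon H^2\le\zeta/4$. Cycles unaffected by tests have length $x$ and earn the baseline value. By (14), the gain is at least $\beta\varepsilon\zeta e^{-x}/(4x)>0$ on every crawl-aware source of quality $(p,r)$. ∎
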